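\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newcommand{\R}{\mathbb{R}}
\newcommand{\C}{\mathbb{C}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\BG}{\boldsymbol{\Gamma}}
\newcommand{\BB}{\mathbf{B}}
\newcommand{\BD}{\mathbf{D}}
\newcommand{\BE}{\mathbf{E}}
\newcommand{\BI}{\mathbf{I}}
\newcommand{\BJ}{\mathbf{J}}
\newcommand{\BM}{\mathbf{M}}
\newcommand{\BP}{\mathbf{P}}
\newcommand{\BQ}{\mathbf{Q}}
\newcommand{\BT}{\mathbf{T}}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\Vol}{Vol}

\title{A root condition for mesh-independent spectral bounds on a class of discretized resolvents}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Subspace substitution accelerates series for the resolvent $[z\BI-\BG\BQ\BG]^{-1}$ when the relevant spectrum stays away from $0$ and $1$. We ask which discretizations preserve this property under grid refinement. Here $\BQ$ selects the voxels of an inclusion, and $\BG$ is an orthogonal projection with a piecewise continuous Fourier symbol. We show that if one $C^1$ inclusion keeps a gap at either end, then the symbol is rational, so the scheme uses finite differences. For finite difference schemes with regular real zeros (simple zeros, in the case of conductivity) and for smooth, positively curved inclusions, mesh-independent bounds hold if and only if a root condition does: the maximal minors of the stencil must have no non-real common zero, and none at infinity. This covers conductivity and elasticity in every dimension $d\geq2$. For conductivity with one field vector per voxel we deduce a uniqueness theorem. Among consistent symbols that are continuous away from zero frequency, only forward differences, in some basis of the lattice, keep a gap for even one $C^1$ inclusion.
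\end{abstract}

\noindent{\bf Keywords:} Resolvent, Spectral Bounds, Composites, Fast Fourier Transform Methods, Finite Differences.

\medskip
\noindent{\bf MSC codes:} 65N06, 65F10, 47A10, 47B35, 35B27

\section{Introduction}

Our subject is the behavior, as $N\to\infty$, of the resolvents
\begin{equation}\label{res}
\mathbf{R}_N(z)=[z\BI-\BG_N\BQ_N\BG_N]^{-1},
\end{equation}
where
\begin{itemize}
\item the operators act on $\C^n$-valued fields on the periodic grid $(\Z/N\Z)^d$, $d\geq2$, with Euclidean norm $|\cdot|$;
\item $\BQ_N$ multiplies a field by the indicator function of $\{x: x/N\in\Omega\}$. The \emph{inclusion} $\Omega$ is a nonempty open set, possibly disconnected, with $C^1$ boundary and with closure in $(0,1)^d$;
\item $\BG_N$ multiplies the Fourier component at $\theta=2\pi k/N$ by an orthogonal projection $\BG(\theta)$. We call the $2\pi$-periodic symbol $\BG$ the \emph{scheme};
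\item $\BG(0)=0$, and $\BG$ is continuous and of rank $r$, $0<r<n$, on an open set of full measure. On almost every line parallel to a coordinate axis it is continuous apart from finitely many jumps in each period.
\end{itemize}
Fast Fourier transform methods for a two-phase composite with contrast $\sigma$ evaluate \eqref{res} at $z=1/(1-\sigma)$ \cite{MS}. A uniform applied field $\BE_0$ gives the source $\BG_N\BQ_N\BE_0$, which is orthogonal to the eigenspaces of $\BG_N\BQ_N\BG_N$ at $0$ and $1$. So the numbers that matter are the smallest and largest eigenvalues in the open interval $(0,1)$, which we call $z_N^-$ and $z_N^+$.

Given bounds $z^-\leq z_N^-$ and $z^+\geq z_N^+$, Milton \cite{M16,M24} used subspace substitution to obtain a series with rate of convergence
\begin{equation}\label{rate}
|v|=\left|\frac{\sqrt{\underline\sigma}-1}{\sqrt{\underline\sigma}+1}\right|,\qquad \underline\sigma=\frac{z-z^-}{z-z^+}.
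\end{equation}
For real $z$ this is also the standard rate for conjugate gradients. If $z^->0$ and $z^+<1$ can be chosen independently of $N$, then $|v|$ is bounded away from $1$ for all meshes and all $\sigma\in[0,\infty]$, including pores and rigid inclusions. If instead $z_N^-\to0$ and $z_N^+\to1$, then \eqref{rate} falls back to the rate of Eyre and Milton \cite{EM}, which equals $1$ at infinite contrast.

In the continuum such bounds hold for separated inclusions \cite{Bruno}. Schneider \cite{S20} proved linear convergence of the undiscretized iteration for regular pores, and discussed the consequences for discretizations. On a grid the picture is mixed. Moulinec, Suquet and Milton \cite{MSM} found that the range of convergence predicted by the continuum spectrum is not always observed, and traced this to the discretization. Certain finite difference schemes behave much better \cite{WAP,W15,SOK}, and for conforming finite elements there are classical extension theorems that account for this \cite{Widlund}. We know of no earlier criterion that separates the good schemes from the bad. This paper provides one.

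Say that $\Omega$ has a \emph{lower gap} if, for some $\delta>0$ and infinitely many $N$, no eigenvalue lies in $(0,\delta)$. Define an \emph{upper gap} likewise, using $(1-\delta,1)$. When there is neither, $z_N^-\to0$ and $z_N^+\to1$.

We identify a trigonometric polynomial $a(\theta)=\sum_y a_ye^{iy\cdot\theta}$ with a Laurent polynomial in $\zeta_j=e^{i\theta_j}$, and with the difference operator $(au)(x)=\sum_ya_yu(x+y)$. The variable $\theta$ may be complex, and zeros are counted modulo $2\pi$. Suppose $\BG$ agrees almost everywhere with a rational function of $\zeta$. Clearing denominators in $r$ independent columns gives an $n\times r$ difference operator $\BD$ such that $\BG$ projects onto the range of $\BD$ almost everywhere. Let
\[
\BM(\theta)=\sum_y\BM_ye^{iy\cdot\theta}
\]
be the vector of maximal minors of $\BD$, divided by their greatest common divisor. It is determined by $\BG$ up to a monomial factor. Let $\Delta$ be the convex hull of $\{y:\BM_y\neq0\}$. For a face $F$ of $\Delta$, let $\BM_F$ be the part of the sum with $y\in F$. The \emph{root condition} is:
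\begin{equation}\tag{R}\label{R}
\text{every zero of $\BM$ is real, and $\BM_F$ has no zero in $\C^d$ for any proper face $F$.}
\end{equation}
The second clause says that $\BM$ has no zeros at infinity.

\begin{theorem}\label{T1}
If some inclusion has a lower or an upper gap, then $\BG$ agrees almost everywhere with a rational function of $\zeta$. If in addition $\BM$ has finitely many real zeros, then \eqref{R} holds.
\end{theorem}

Call a scheme \emph{regular} if $\BG(\theta)$ projects onto the range of $\BD(\theta)$ for every real $\theta$, where the maximal minors of $\BD$ have no common factor, and if at each real zero $\theta^0$ of $\BM$
\begin{equation}\label{reg}
\BD(\theta^0+\xi)=\BT(i\xi)+O(|\xi|^2),\qquad \xi_j\xi_k\BI=\mathbf{X}_{jk}(\xi)\BT(\xi)\quad(1\leq j,k\leq d),
\end{equation}
for some matrices $\BT$ and $\mathbf{X}_{jk}$ that are linear in $\xi$. Such zeros are isolated. When $r=1$, \eqref{reg} says that the zero is simple. It also holds when $\BT$ is the symmetrized gradient.

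\begin{theorem}\label{T2}
Let the scheme be regular and satisfy \eqref{R}. Let $\partial\Omega$ be smooth, with definite second fundamental form wherever its tangent plane is parallel to an edge of $\Delta$. Then there is a $\delta>0$ such that, for all $N$, every eigenvalue in $(0,1)$ lies in $[\delta,1-\delta]$.
\end{theorem}

The geometric hypothesis holds for separated spheres, ellipsoids and other smooth, positively curved bodies. For $d=2$ it holds, by Sard's theorem, for every smooth shape in almost every orientation. Regular schemes therefore fall into two classes. Those satisfying \eqref{R} have mesh-independent bounds for all these inclusions. The others have $z_N^-\to0$ and $z_N^+\to1$ for every inclusion.

A discontinuity of $\BG$ at a nonzero frequency, such as a checkerboard mode, has no counterpart in the continuum. If we forbid these, the choice for conductivity is forced.

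\begin{theorem}\label{T3}
Let $n=d$ and $r=1$. Suppose $\BG$ is continuous except at $\theta=0$, and is consistent in the sense that $\BG(\theta)-\theta\otimes\theta/|\theta|^2\to0$ as $\theta\to0$. If some inclusion has a lower or an upper gap, then $\BG$ projects onto the range of
\begin{equation}\label{fwd}
(\BD u)(x)=\mathbf{Y}^{-T}\big(u(x+y_1)-u(x),\dots,u(x+y_d)-u(x)\big)^T,
\end{equation}
where the columns $y_1,\dots,y_d$ of $\mathbf{Y}$ form a basis of $\Z^d$. Conversely, each scheme \eqref{fwd} is regular and satisfies \eqref{R}.
\end{theorem}

This is reminiscent of the theorem of Nielsen and Ninomiya on unavoidable spurious modes of lattice fermions \cite{NN}, although the obstruction here is a count of complex roots.

\section{Examples from conductivity and elasticity}

The original scheme of Moulinec and Suquet \cite{MS} uses $\theta\otimes\theta/|\theta|^2$ on $(-\pi,\pi)^d$. This jumps across $\theta_1=\pi$, so it is not rational and has no gap. By Theorem~\ref{T3}, removing the jumps by smoothing the direction field does not help, unless the result is exactly \eqref{fwd}.

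For regular schemes with $r=1$ and $n=d$, the root condition can be tested by counting. We use the theorem of Kouchnirenko and Bernstein \cite{Kou,Ber}, which applies when $\Vol\Delta>0$. If no $\BM_F$ has a zero, then $\BM$ has exactly $d!\Vol\Delta$ zeros, counted with multiplicity. Otherwise it has fewer isolated zeros than this. Hence
\begin{equation}\label{count}
\text{\eqref{R} holds}\iff\text{$\BD$ has exactly $d!\Vol\Delta$ real zeros.}
\end{equation}
Some familiar cases follow, with constant factors omitted.
\begin{center}
\begin{tabular}{llccc}
scheme & $D_j$ & real zeros & $d!\Vol\Delta$ & \eqref{R}\\ \hline
forward \cite{WAP} & $\zeta_j-1$ & $1$ & $1$ & yes\\
central & $\sin\theta_j$ & $2^d$ & $2^d$ & yes\\
rotated \cite{W15}, $d=2$ & $(\zeta_j-1)\prod_{k\neq j}(\zeta_k+1)$ & $2$ & $2$ & yes\\
fourth order central & $(4-\cos\theta_j)\sin\theta_j$ & $2^d$ & $4^d$ & no
\end{tabular}
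\end{center}
For $d=3$ the rotated scheme has lines of real zeros. It is treated in Section~\ref{whatif}.

For \eqref{fwd}, and for fully integrated multilinear elements, the only linear relation among the coefficients $\BM_y$ is that their sum vanishes. So no $\BM_F$ vanishes, and $\BM$ has just one zero, a simple one at $\theta=0$. This proves the last statement of Theorem~\ref{T3}.

A regular gradient $\BD$ with $n=d$ gives the elasticity scheme $u\mapsto\mathrm{sym}(\BD\otimes u)$. For $\epsilon=\mathrm{sym}(a\otimes u)$ we have $a_ja_ku_l=a_j\epsilon_{lk}+a_k\epsilon_{lj}-a_l\epsilon_{jk}$. This gives \eqref{reg}. It also shows that the maximal minors, which are forms of degree $d$ in $\BD$, vanish together only when $\BD=0$. The new polytope is $d\Delta$, and the elasticity scheme satisfies \eqref{R} exactly when $\BD$ does.

The three-dimensional staggered grid \cite{SOK} has strains proportional to $a_ju_j$ and $b_ku_j+b_ju_k$, where $a_j=\zeta_j-1$ and $b_j=1-\zeta_j^{-1}$. Up to constants, its nonzero maximal minors are
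\[
a_1a_2a_3,\qquad b_1b_2b_3,\qquad a_jb_ja_k\ \ (k\neq j),\qquad a_jb_jb_k .
\]
The minors $a_jb_j^2$ show that $\theta=0$ is the only zero, and there $\BT$ is the symmetrized gradient. Consider the face on which $p\cdot y$ is largest, where $p\neq0$. In the direction $p$ the factors $a_j$ and $b_j$ have degrees $\max(p_j,0)$ and $\max(-p_j,0)$. Delete from any minor the factors with $p_j=0$. What remains divides a minor involving only indices with $p_j\neq0$. So one of the latter minors has maximal degree, and its part on the face is a monomial. Thus the staggered grid is regular and satisfies \eqref{R}.

\section{Some well known facts}

For orthogonal projections $\BG$ and $\BQ$, the spectrum of $\BG\BQ\BG$ misses $(0,\delta)$ if and only if every $\BE=\BG\BE$ has an \emph{extension} $\BE'$ with
\begin{equation}\label{ext}
\BG\BE'=\BE',\qquad \BQ\BE'=\BQ\BE,\qquad |\BE'|\leq\delta^{-1/2}|\BQ\BE|.
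\end{equation}
Indeed, the smallest solution of the two equations is the component of $\BE$ orthogonal to the kernel of $\BG\BQ\BG$. Replacing $\BQ$ by $\BI-\BQ$ reflects the spectrum in $(0,1)$ about $1/2$. So a gap at $1$ is the same property for the other phase.

We also need the following results.
\begin{itemize}
\item[(a)] Let $\gamma(t)$ be a piecewise continuous matrix function on the circle, acting as a Fourier multiplier on $\ell^2(\Z)$, and let $\BQ_+$ select the indices $k\geq0$. The spectrum of the Toeplitz operator $\BQ_+\gamma\BQ_+$ contains the eigenvalues of $s\gamma(t+)+(1-s)\gamma(t-)$ for all $t$ and all $s\in[0,1]$ \cite{BS}.
\item[(b)] If $\gamma$ is continuous, the Hankel operator $(\BI-\BQ_+)\gamma\BQ_+$ is compact. If this operator has finite rank and $\gamma$ is Hermitian, then $\gamma$ is rational in $e^{it}$, by Kronecker's theorem \cite{Peller}.
\item[(c)] A positive definite matrix trigonometric polynomial equals $\mathbf{O}(w)^\dagger\mathbf{O}(w)$ on $|w|=1$, where $\mathbf{O}$ is a square polynomial matrix, of no greater degree, that is invertible for $|w|\leq1$ \cite{Ros}.
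\item[(d)] If $\BT$ satisfies \eqref{reg} and $W$ is a bounded connected Lipschitz domain, then for each $f\in H^1(W)$ there is an affine $a$ with $\BT(\nabla)a=0$ and $\|f-a\|_{H^1}\leq C\|\BT(\nabla)f\|_{L^2}$. This is Ne\v{c}as's form of Korn's inequality \cite{Necas}.
\end{itemize}

\section{Reducing the problem to a flat interface}

The boundary of an inclusion has normals in every direction, and on the scale of the grid it looks flat. One inclusion therefore tests the scheme against every half-space. Call $p\in\Z^d$ \emph{primitive} if its entries are coprime, and let $\BQ_p$ select $\{x\in\Z^d:p\cdot x\geq0\}$.

\begin{lemma}\label{flat}
For every inclusion and every primitive $p$, each point in the spectrum of $\BG\BQ_p\BG$ on $\ell^2(\Z^d)$ is a limit, as $N\to\infty$, of eigenvalues of $\BG_N\BQ_N\BG_N$.
\end{lemma}

\begin{proof}
Let $c_N$ tend to $\min_{\overline\Omega}p\cdot x$ from above, with $Nc_N+\frac12\in\Z$. For large $N$ the plane $p\cdot x=c_N$ meets $\Omega$, so it meets $\partial\Omega$ at a point $y_N$. Every accumulation point of $y_N$ minimizes $p\cdot x$, so the inward normals at $y_N$ tend to $p/|p|$. Choose $x_N\in\Z^d$ at bounded distance from $Ny_N$, with $p\cdot x_N=Nc_N+\frac12$. For fixed $x\in\Z^d$ and large $N$, we have $x_N+x\in N\Omega$ exactly when $p\cdot x\geq0$.

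Move $x_N$ to the origin, identify the grid with a centered box in $\Z^d$, and extend all operators by zero. Then $\BQ_N\to\BQ_p$ strongly. The matrix entries of $\BG_N$ are Riemann sums for the Fourier coefficients of $\BG$, so $\BG_N\to\BG$ weakly. As these operators are all orthogonal projections, the convergence is strong. Finally, each spectral point of a strong limit of uniformly bounded self-adjoint operators is a limit of their spectral points.
\end{proof}

Suppose now that some inclusion has a gap at one end. Then every $\BG\BQ_p\BG$ has that gap. Since $\BI-\BQ_p$ is a translate of $\BQ_{-p}$, it has the gap at the other end too. A Fourier transform along the interface gives, for every primitive $p$ and almost every real $\theta$,
\begin{equation}\label{fibre}
\gamma\BQ_+\gamma\ \text{ has no spectrum in }\ (0,\delta)\cup(1-\delta,1),\qquad\text{where }\gamma(t)=\BG(\theta+tp).
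\end{equation}
The same is true of $\BQ_+\gamma\BQ_+$. The coordinate directions will give rationality. The root condition will come from the fact that $\delta$ does not depend on $p$.

\section{Obtaining the root condition}

\subsection{The symbol is rational}

Take $p$ to be a coordinate vector in \eqref{fibre}. Suppose $\gamma$ jumps between two projections $\gamma_+\neq\gamma_-$. Then $X=s\gamma_++(1-s)\gamma_-$ satisfies
\[
X-X^2=s(1-s)(\gamma_+-\gamma_-)^2 .
\]
So for $0<s<1$ it has an eigenvalue $\lambda$ with $0<\lambda(1-\lambda)\leq s$. For small $s$ this contradicts (a) and \eqref{fibre}. Hence $\gamma$ is continuous, after changing finitely many values.

Let $A=\BQ_+\gamma\BQ_+$ and $H=(\BI-\BQ_+)\gamma\BQ_+$, so that $A-A^2=H^\dagger H$. This operator is compact, and its nonzero spectrum is bounded away from $0$. It therefore has finite rank, and $\gamma$ is rational by (b). The converse fact, that a rational symbol has finitely many spectral branches on a half-space, is familiar from the entanglement spectra of free fermions \cite{DR}.

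The first part of Theorem~\ref{T1} now follows from an almost everywhere version of a classical fact.

\begin{lemma}
Suppose a measurable function $f$ on the torus is almost everywhere rational on almost every line parallel to each axis. Then $f$ is almost everywhere rational.
\end{lemma}

\begin{proof}
Write $f=f(w,y)$ with $w=\zeta_1$. By induction on $d$, the function $f(w,\cdot)$ is almost everywhere rational for almost every $w$. Given $m$, list the functions
\[
1,\ w,\ \dots,\ w^m,\ f,\ wf,\ \dots,\ w^mf
\]
as $g_1,\dots,g_{2m+2}$, and put $V_s=\det[g_k(w_j,y)]_{j,k\leq s}$. For some $m$ there is a set of $y$ of positive measure on which $V_{2m+2}=0$ for almost all $(w_j)$. Since $V_{2m+2}$ is rational in $y$ for almost all $(w_j)$, it vanishes almost everywhere.

Let $s$ be least such that $V_s=0$ almost everywhere. Then $s>m+1$. By Fubini's theorem we can fix $w_1,\dots,w_{s-1}$ so that each $f(w_j,\cdot)$ is rational, $V_{s-1}$ is a nonzero rational function of $y$, and $V_s=0$ for almost all $(w_s,y)$. Expanding $V_s$ along its last row gives $A_0+A_1f=0$ with $A_0,A_1$ rational. The leading coefficient of $A_1$ in $w_s$ is $V_{s-1}$, so $A_1\neq0$.
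\end{proof}

\subsection{A lower bound at complex frequencies}

The next argument adapts the easy half of the Toeplitz corona theorem \cite{Arv}. Put $m(\eta)=\min_{y\in\Delta}\eta\cdot y$, and fix a primitive $p$. The complex zeros of $\BM$ have codimension at least two. So for almost every real $\theta$ the polynomial
\[
\alpha(w)=w^{-m(p)}\BM(\theta+tp),\qquad w=e^{it},
\]
has no zero with $w\neq0$. Its value at $w=0$ is a nonzero trigonometric polynomial in $\theta$. Fix $\theta$ such that $\alpha$ has no zero in $\C$, \eqref{fibre} holds, and $\gamma$ is given almost everywhere by the rational formula.

The polynomial vectors $f(w)$ with $\gamma f=f$ form a submodule of $\C[w]^n$ with torsion-free quotient, hence a direct summand. So this submodule has a basis, forming an $n\times r$ matrix $\mathbf{a}(w)$, with a polynomial left inverse. The vector of maximal minors of $\mathbf{a}$ is parallel to $\alpha$, and neither vanishes anywhere. After rescaling $\mathbf{a}$ they are equal. By (c), write $\mathbf{a}^\dagger\mathbf{a}=\mathbf{O}^\dagger\mathbf{O}$ on the circle.

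Let $w$ act on sequences as the shift $f(k)\mapsto f(k+1)$. For any polynomial $\mathbf{b}(w)$, the sequence $\BQ_+\mathbf{b}f$ depends only on $\BQ_+f$. The range of $\gamma$ consists of the fields $\mathbf{a}f$ with $f\in\ell^2(\Z;\C^r)$. Let $\mathbf{a}f'$ be the extension \eqref{ext} of $\mathbf{a}f$. Applying the left inverse shows that $\BQ_+f'=\BQ_+f$. Therefore
\[
|\BQ_+\mathbf{O}f|=|\BQ_+\mathbf{O}f'|\leq|\mathbf{O}f'|=|\mathbf{a}f'|\leq\delta^{-1/2}|\BQ_+\mathbf{a}f| .
\]
Now take a number $w$ with $|w|<1$, a vector $c\in\C^r$, and $f(k)=w^kc$ for $k\geq0$. We obtain $\mathbf{a}(w)^\dagger\mathbf{a}(w)\geq\delta\,\mathbf{O}(w)^\dagger\mathbf{O}(w)$. By the Cauchy--Binet formula,
\begin{equation}\label{disc}
|\alpha(w)|\geq\delta^{r/2}|\det\mathbf{O}(w)|\qquad(|w|<1).
\end{equation}

The function $\log|\det\mathbf{O}|$ is harmonic in the disk, with boundary values $\log|\alpha|$. Put $w=e^{-s}$ and $\eta=sp$, and use Poisson's formula in the upper half of the $t$-plane. The result is
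\begin{equation}\label{key}
e^{m(\eta)}|\BM(\theta+i\eta)|\geq\delta^{r/2}\exp\langle\log|\BM|\rangle,\qquad
\langle g\rangle=\int_{\R}\frac{g(\theta+t\eta)\,dt}{\pi(1+t^2)}.
\end{equation}
This holds for a dense set of $(\theta,\eta)$, and $p$ no longer appears in it.

Suppose the set $Z$ of real zeros of $\BM$ is finite. By \L ojasiewicz's inequality \cite{DM} there are $c,K>0$ such that, for each $j$ and all real $\theta$,
\[
|\BM(\theta)|\geq c\prod_{\theta^0\in Z}\big|1-e^{i(\theta_j-\theta^0_j)}\big|^K .
\]
Poisson's formula gives $\langle\log|1-e^{i(\theta_j-\theta_j^0)}|\rangle\geq\log(1-e^{-|\eta_j|})$. Choose $j$ with $|\eta_j|$ largest. By \eqref{key} and continuity, for each $\epsilon>0$ there is a $c_\epsilon>0$ with
\begin{equation}\label{lower}
|\BM(\theta+i\eta)|\geq c_\epsilon e^{-m(\eta)}\qquad\text{for all real $\theta,\eta$ with }|\eta|>\epsilon .
\end{equation}
In particular every zero of $\BM$ is real. A proper face $F$ is the set on which some $p\cdot y$ is least, and then
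\[
\BM_F(\theta+i\eta)=\lim_{s\to\infty}e^{sm(p)}\BM(\theta+i\eta+isp).
\]
Since $m(\eta+sp)-sm(p)$ is bounded in $s$, \eqref{lower} shows that the limit is not zero. This proves Theorem~\ref{T1}.

\subsection{The uniqueness of forward differences}

Assume the hypotheses of Theorem~\ref{T3}. The symbol is rational, and $\BG=\BM\BM^\dagger/|\BM|^2$ almost everywhere. We first show that the only real zero of $\BM$ is a simple one at the origin.

Let $\lambda(\theta)$ be a vector of polynomials in $\theta$ of degree at most one. The function $e^{-itm(\eta)}(\lambda^T\BM)(\theta+t\eta)$ is analytic and grows at most linearly in the upper half of the $t$-plane. So the logarithm of its modulus at $t=i$ is at most its Poisson average. On real frequencies $|\lambda^T\BM|=|\lambda^T\BG|\,|\BM|$. Dividing by \eqref{key} gives, on a dense set,
\begin{equation}\label{transfer}
|(\lambda^T\BM)(\theta+i\eta)|\leq\delta^{-1/2}|\BM(\theta+i\eta)|\exp\langle\log|\lambda^T\BG|\rangle .
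\end{equation}
Note that the interval $|t|\leq1$ carries half the weight of the average.

Let $\theta^0\neq0$ be real, and let $\lambda$ be a constant unit vector with $\lambda^T\BG(\theta^0)=0$. Then $|\lambda^T\BG|$ is at most $1$ everywhere and tends to $0$ at $\theta^0$. By \eqref{transfer}, $\lambda^T\BM=o(|\BM|)$ as $\theta\to\theta^0$ through complex values. Take an orthonormal basis whose first vector spans the range of $\BG(\theta^0)$. In it, $|\BM|\leq2|M_1|$ on a complex neighborhood of $\theta^0$. If $\BM(\theta^0)=0$, then $\BM$ would vanish on a piece of the hypersurface $M_1=0$. This is impossible, since its entries are coprime.

At the origin choose $\lambda$ so that $\lambda^T\BM=\theta_jM_k-\theta_kM_j$. For real $\theta$, the quantity $|\lambda^T\BG|$ is at most $|\theta|$, and by consistency it is $o(|\theta|)$ near $0$. Since $|\theta+t\eta|\leq\sqrt{1+t^2}\,|\theta+i\eta|$, \eqref{transfer} gives
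\begin{equation}\label{cone}
\theta_jM_k-\theta_kM_j=o(|\theta|\,|\BM|)\qquad\text{as $\theta\to0$ in $\C^d$}.
\end{equation}
So the first nonzero term in the Taylor series of $\BM$ is $q(\theta)\theta$, for a homogeneous scalar polynomial $q$.

Suppose $q$ is not constant. Then it has a complex zero $\xi$ with some $\xi_j\neq0$. By Hurwitz's theorem, for small $h$ the function $M_j$ vanishes on a piece of hypersurface within $o(h)$ of $h\xi$. By \eqref{cone} all of $\BM$ vanishes there, which is again impossible. Thus $q$ is constant and the zero at the origin is simple.

Theorem~\ref{T1} now gives \eqref{R}, and the count \eqref{count} gives $d!\Vol\Delta=1$. A lattice polytope of this volume is a translate of a simplex with vertices $0,y_1,\dots,y_d$, where the $y_j$ form a basis of $\Z^d$, and it contains no other lattice point. Since $\BM(0)=0$, up to a monomial we have $\BM=\mathbf{A}(\zeta^{y_1}-1,\dots,\zeta^{y_d}-1)^T$ for a constant matrix $\mathbf{A}$. The linear term is a multiple of $\theta$, so $\mathbf{A}$ is a multiple of $\mathbf{Y}^{-T}$. This proves Theorem~\ref{T3}.

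\subsection{What if there are infinitely many real zeros?}\label{whatif}

For scalar potentials, these schemes also fail, on a suitably chosen inclusion.

\begin{theorem}\label{T4}
Let $r=1$, and let $\BG(\theta)$ project onto $\BM(\theta)$ for all real $\theta$, where the entries of $\BM$ are coprime. If every smooth convex inclusion has an upper gap, then $\BM$ has finitely many real zeros, and so satisfies \eqref{R}.
\end{theorem}

In particular, the rotated scheme for three-dimensional conductivity has $z_N^+\to1$ for some smooth convex inclusion.

\begin{proof}
The scalar polynomial $\mathbf{O}$ in \eqref{disc} has degree at most $C|p|$ and no zero in the disk. Apply $|1-be^{-s}|\geq e^{-s}|1-b|$, valid for $|b|\leq1$, to each of its factors. By density we get
\begin{equation}\label{HB}
|\BM(\theta+i\eta)|\geq\delta^{1/2}e^{-C|\eta|}|\BM(\theta)|\qquad\text{for all real }\theta,\eta.
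\end{equation}
Call a nonzero polynomial $\BP$ a \emph{limit} if $\BM(\theta_h+h\xi)/\mu_h\to\BP(\xi)$ locally uniformly as $h\to0$, where $\theta_h$ is real, $\mu_h>0$, and $h^{k+1}/\mu_h\to0$ for some $k$. By \eqref{HB}, the real part of each zero of a limit is also a zero.

\emph{Step 1. A limit that is constant along a real direction $\tau$ is a scalar polynomial times a fixed vector.}

Choose orthonormal coordinates $X$, centered in the cell, with $X_d$ along $\tau$ and $X_1$ along any unit vector $\nu\perp\tau$. Take a smooth convex inclusion that coincides with $\{X_d>X_1^2\}$ near $X=0$. If $\BG_N\BE=\BE$ and $\BG_N\BJ=0$, then extending $\BE$ from the outer phase gives
\begin{equation}\label{bil}
|((\BI-\BQ_N)\BE,\BJ)|\leq C\,|(\BI-\BQ_N)\BE|\,|\BQ_N\BJ|
\end{equation}
for infinitely many $N$. Let $h=1/N$, and let $U,\Psi$ be smooth functions supported near $X=0$. Take $\BE=\BM(e^{i\theta_h\cdot x}U(hx))$. With $\psi=e^{i\theta_h\cdot x}\Psi(hx)$, let $\BJ$ have just the two nonzero components $J_a=M_b^\dagger\psi$ and $J_b=-M_a^\dagger\psi$. By Taylor expansion, \eqref{bil} passes to the corresponding continuum inequality, with $\BP(-i\nabla)$ in place of $\BM$.

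That operator involves no derivative in $X_d$. Take $U=\beta(X_d)\kappa(X_1)U_0$ and $\Psi=\beta(X_d)\Psi_0$, where $U_0$ and $\Psi_0$ are independent of $X_d$. Let $\beta$ have unit $L^2$ norm and support in $(\epsilon^2,2\epsilon^2)$, and let $\kappa$ rise from $0$ to $1$ within $|X_1|<\epsilon$. On the support of $\beta$ this rise takes place inside the inclusion, whose width there is $O(\epsilon)$. So the right side of \eqref{bil} tends to $0$ with $\epsilon$, leaving
\[
\int_{X_1>0}\Big(P_aU_0\,\overline{P_b^\dagger\Psi_0}-P_bU_0\,\overline{P_a^\dagger\Psi_0}\Big)=0 .
\]
For test functions of small support, translation gives the same identity over every half-space $X_1>t$. So the integrand has zero integral against $e^{isX_1}$, for every real $s$. As $U_0$ and $\Psi_0$ are arbitrary,
\[
P_b(\xi+s\nu)P_a(\xi)=P_a(\xi+s\nu)P_b(\xi).
\]
The ratios of the entries of $\BP$ are thus constant along $\tau$ and along every $\nu\perp\tau$, which proves the claim.

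\emph{Step 2. The real zero set $Z$ is finite.}

If not, $Z$ has a relatively open smooth piece of dimension between $1$ and $d-2$. Choose a point $\theta^0$ of this piece where the order of vanishing $k$ of $\BM$ is least. All derivatives of order $k-1$ vanish along the piece. So the leading Taylor term $\BP_0$ at $\theta^0$ is constant along the tangent directions. By Step 1 it is a scalar form times a fixed vector. The normal space has dimension at least two, so $\BP_0$ has a nonzero zero in its complexification. After scaling this zero and taking its real part, we obtain a real unit normal $\tau$ with $\BP_0(\tau)=0$.

We now rescale as in Zalcman's lemma \cite{Zal}. For small $s$, the closed ball $B_s$ with center $\theta^0+s\tau$ and radius $s/2$ misses $Z$. Let $\theta(s)$ minimize $|\BM(\theta)|/\dist(\theta,\partial B_s)^k$ over its interior. Put $\varrho=\dist(\theta(s),\partial B_s)$ and $\mu=|\BM(\theta(s))|$. Comparison with the center gives $\mu=o(\varrho^k)$. Define $h=h(s)$ by
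\[
\max_{1\leq|\beta|\leq k}h^{|\beta|}|\partial^\beta\BM(\theta(s))|=\mu .
\]
Some derivative of order $k$ is bounded away from zero, so $h^k\leq C\mu$ and $h=o(\varrho)$. The minimizer can be chosen so that $\theta(s)$, $\mu(s)$ and $h(s)$ are subanalytic, and they then have convergent Puiseux expansions at $s=0$ \cite{DM}.

It follows that $\BM(\theta(s)+h\xi)/\mu$ converges to a nonconstant limit $\BP$. Minimality and $h=o(\varrho)$ give $|\BP|\geq1$ on $\R^d$. Let $\tau'=\lim(\theta(s)-\theta^0)/s$, which is not zero. Replacing $s$ by $s+th(s)$ moves $\theta(s)$ by $th(\tau'+o(1))$, and multiplies $h$ and $\mu$ by $1+o(1)$. So $\BP$ is constant along $\tau'$. By Step 1 it is a nonconstant scalar polynomial times a vector. It therefore has a complex zero, and hence a real one. This contradicts $|\BP|\geq1$.
\end{proof}

\section{Obtaining the spectral bounds}

We prove Theorem~\ref{T2} by constructing the extensions \eqref{ext}. For a regular scheme the range of $\BG_N$ consists of the fields $\BD u$ with $u$ periodic. Only large $N$ need be considered.

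Let $W\subset\R^d$ be a bounded smooth open set satisfying the curvature hypothesis. Let $\rho$ be the signed distance to $\partial W$, positive inside, and call $N\rho(x/N)$ the \emph{depth} of $x$. Let $\Lambda$ consist of the lattice points of positive depth, together with any chosen points of depth zero, and let $\BQ$ select $\Lambda$. Constants below do not depend on $N$ or $u$.

\begin{lemma}\label{extension}
For each $u:\Z^d\to\C^r$ there is a $u'$, supported in $N$ times a prescribed neighborhood of $\overline W$, such that
\[
\BQ\BD u'=\BQ\BD u,\qquad|\BD u'|\leq C|\BQ\BD u| .
\]
At depth greater than $C$ in each component of $NW$, the difference $u-u'$ agrees with a solution $k$ of $\BD k=0$ on $\Z^d$.
\end{lemma}

The first clause of \eqref{R} will handle the interior, and the second the boundary layer.

\subsection{Extending from the interior}

Let $\mathcal{R}$ be the ring of Laurent polynomials, and let $\mathcal{N}\subset\mathcal{R}^r$ be the module generated by the rows of $\BD$. By \eqref{R}, the finite set $Z$ of real zeros contains all zeros of $\BM$. Choose $e_{\theta^0}\in\mathcal{R}$, for $\theta^0\in Z$, with sum $1$ and with $e_{\theta^0}$ vanishing to second order at the other points of $Z$.

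Fix $\theta^0$. Its maximal ideal $\mathfrak m$ is generated by $\omega_j=e^{i(\theta_j-\theta_j^0)}-1$, $j=1,\dots,d$. We claim that
\begin{equation}\label{rows}
\text{the rows of }\ \omega_j\omega_ke_{\theta^0}\BI\ \text{ and of }\ \BT(\omega)e_{\theta^0}\ \text{ lie in }\mathcal{N}.
\end{equation}
This can be checked after localizing at each maximal ideal. Away from $Z$ some maximal minor is a unit, so $\mathcal{N}$ is everything. At $\theta^0$, \eqref{reg} gives $\BD\equiv\BT(\omega)$ modulo $\mathfrak m^2$, and $\mathfrak m^2\mathcal{R}^r\subset\mathcal{N}+\mathfrak m^3\mathcal{R}^r$. By Nakayama's lemma $\mathfrak m^2\mathcal{R}^r\subset\mathcal{N}$ locally, which gives the claim there. The same inclusion holds at each other point of $Z$, where $e_{\theta^0}$ vanishes to second order. This proves \eqref{rows}.

Put $f=e^{-i\theta^0\cdot x}(e_{\theta^0}u)$, and write $\nabla^+$ for forward differences. By \eqref{rows}, $\nabla^+\nabla^+f$ and $\BT(\nabla^+)f$ are bounded pointwise by finitely many nearby values of $|\BD u|$. Let $\tilde f$ be the multilinear interpolant of $f$. On each lattice cube $\nabla\tilde f$ differs from $\nabla^+f$ by second differences. So for some fixed $R$,
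\[
\|\BT(\nabla)\tilde f\|_{L^2(\text{depth}>R)}\leq C|\BQ\BD u| .
\]
The sets $\{\rho>R/N\}$ are images of $W$ under diffeomorphisms tending to the identity in $C^1$. The error caused by this change of variables can be absorbed in (d). So Korn's inequality, and the Sobolev extension theorem, hold on their components with uniform constants.

Rescaling, we find on each component an affine function $a$ with $\BT(\nabla)a=0$, and a function $F\in H^1(\R^d)$ with the required support, such that $F=\tilde f-a$ at depth greater than $R$ and $\|\nabla F\|\leq C|\BQ\BD u|$. Let $R_0=R+2\sqrt d$. Define $f'(x)$ to be $F(x)$ at depth at least $R_0$, and the mean of $F$ over $x+[0,1]^d$ elsewhere. Where nodal values are used $F$ is multilinear, so $|\nabla^+f'|\leq C\|\nabla F\|$.

Do this for each $\theta^0$, and set
\[
u_*=\sum_{\theta^0\in Z}e^{i\theta^0\cdot x}f'_{\theta^0},\qquad k=\sum_{\theta^0\in Z}e^{i\theta^0\cdot x}a_{\theta^0},
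\]
with one $k$ for each component. Since $\BD(\theta^0)=0$, we have $|\BD u_*|\leq C|\BQ\BD u|$. Since $\BD\equiv\BT(\omega)$ modulo $\mathfrak m^2$, we have $\BD k=0$. Let $u_0=u-u_*-k$ near each component and $u_0=0$ elsewhere. Then
\begin{equation}\label{u0}
\BQ\BD u_0=\BQ\BD(u-u_*),\qquad u_0=0\ \text{ at depth }\geq R_0 .
\end{equation}

\subsection{Correcting the boundary layer}

The polytope $\Delta$ has full dimension, since otherwise the zero $\theta=0$ would lie on a complex line of zeros. Let $v_1,\dots,v_J$ be its vertices, and let $K_j$ be the cone generated by $\Delta-v_j$. The absence of zeros at infinity gives $\BD$ an approximate inverse adapted to each cone.

\begin{lemma}\label{bezout}
For each $j$ and $R$ there are a matrix $\BB$ and a scalar $c$, both Laurent polynomials, with $\BB\BD=(1-c)\BI$. The exponents of $\BD\BB$ lie in $K_j$, and those of $c$ lie in $K_j$ at distance at least $R$ from its boundary.
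\end{lemma}

\begin{proof}
Work in the finitely generated algebra spanned by the monomials with exponents in $K_j$. Each homomorphism from it to $\C$ evaluates the monomials on one face of $K_j$ at some $\zeta\in(\C\setminus\{0\})^d$, and sends the others to zero \cite{Ful}.

Choose a lattice point $y_0\in K_j$ at distance greater than $R$ from the boundary. A homomorphism that kills $\zeta^{y_0}$ belongs to a proper face. It then sends $\zeta^{-v_j}\BM$ to a value of $\zeta^{-v_j}\BM_F$ for a proper face $F$, and this is not zero by \eqref{R}. The Nullstellensatz now gives elements $b$ and $b_I$ of the algebra with
\[
1=b\,\zeta^{y_0}+\sum_Ib_I\zeta^{-v_j}M_I .
\]
Here $M_I$ is the determinant of the submatrix $\BD_I=\mathbf{S}_I\BD$, where $\mathbf{S}_I$ selects the rows in $I$. Take $c=b\zeta^{y_0}$ and $\BB=\sum_Ib_I\zeta^{-v_j}\mathrm{adj}(\BD_I)\mathbf{S}_I$. By Cramer's rule each nonzero entry of $\BD\,\mathrm{adj}(\BD_I)$ is a maximal minor up to sign, so its exponents lie in $\Delta$.
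\end{proof}

By the \emph{reach} of a difference operator we mean the greatest length of its exponents. Let $\ell$ be the reach of $\BD$. For $j=1,\dots,J$ in turn, take $\BB_j$ and $c_j$ from Lemma~\ref{bezout} with $R=R_{j-1}+\ell+1$, and let $R_j$ be $R_{j-1}+\ell$ plus the reach of $\BB_j$. Define
\begin{equation}\label{sweep}
u_j=u_{j-1}-\BB_jg_{j-1},\qquad g_j=\BQ\BD u_j=(\BI-\BQ\BD\BB_j)g_{j-1},\qquad g_0=\BQ\BD u_0 .
\end{equation}
By induction $u_j$ vanishes at depth at least $R_j$, and $|g_j|\leq C|g_0|$.

Fix $L$ greater than $R_J+\ell$ and greater than the sum of the reaches of the $\BD\BB_j$. Call a point $x\in\Lambda$ of depth less than $L$ \emph{tame} if there is a $j$ such that
\begin{itemize}
\item[(i)] $\nabla\rho(x/N)\cdot y\geq0$ for all $y\in K_j$;
\item[(ii)] for lattice points $x',x''$ within distance $L$ of $x$, if $x'\in\Lambda$ and $x''-x'\in K_j$, then $x''\in\Lambda$.
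\end{itemize}
Call the other points of $\Lambda$ of depth less than $L$ \emph{wild}.

The final residual $g_J$ is supported on wild points. To see this, let $x$ be tame with index $j$. Let $x'\in\Lambda$ be no farther from $x$ than the combined reach of $\BD\BB_{j+1},\dots,\BD\BB_J$. By (ii), at $x'$ we have
\[
\BD\BB_j\BQ\BD u_{j-1}=\BD\BB_j\BD u_{j-1}=(1-c_j)\BD u_{j-1}.
\]
So $g_j(x')=(c_j\BD u_{j-1})(x')$. By (i), for large $N$ the operator $c_j$ samples only points of depth at least $R_{j-1}+\ell$, where $\BD u_{j-1}=0$. Thus $g_j(x')=0$ for all these $x'$, and \eqref{sweep} gives $g_J(x)=0$.

The curvature hypothesis enters only through the next lemma.

\begin{lemma}\label{cluster}
Fix $L'$, and join two wild points if they are within distance $L'$. The resulting clusters have size bounded independently of $N$.
\end{lemma}

\begin{proof}
Let $x$ be wild. Within distance $L$ of $x$, the depth differs from its linearization at $x$ by at most $A/N$, for a constant $A$. Suppose all lattice points there had depth of modulus greater than $A/N$. Then $\Lambda$ would coincide there with a half-space, and any vertex minimizing $\nabla\rho(x/N)\cdot v_j$ would make $x$ tame. So each wild point lies within distance $L$ of a \emph{critical} point, meaning a lattice point whose depth has modulus at most $A/N$.

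Next, consider a boundary point where $\nabla\rho$ is orthogonal to no edge of $\Delta$. On a neighborhood of it, $\rho$ increases along every direction in one fixed cone $K_j$, so there are no wild points there. The rescaled wild points can therefore accumulate only where the Hessian $H$ of $\rho$ is definite on the tangent plane.

Suppose the clusters are unbounded. Pass to a subsequence of $N$ by a diagonal argument. This gives critical points $x_N$, with $x_N/N$ tending to such an accumulation point, and an infinite set $Y\subset\Z^d$, such that for each $y\in Y$ the point $x_N+y$ is critical for large $N$. With $\nu_N=\nabla\rho(x_N/N)$,
\[
N^2\rho\Big(\frac{x_N+y}{N}\Big)=N^2\rho\Big(\frac{x_N}{N}\Big)+N\nu_N\cdot y+\tfrac12\,y\cdot Hy+o(1).
\]
For $y\in Y$, the left side and the first term on the right have modulus at most $A$. So the linear forms $N\nu_N$ are bounded on the span $S$ of $Y$. It follows that $S$ lies in the limiting tangent plane, and that along a further subsequence these forms converge on $S$ to a form $l$. Then $|l(y)+\frac12y\cdot Hy|\leq2A$ on $Y$. Since $H$ is definite on $S$, the set $Y$ is finite, a contradiction.
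\end{proof}

Now consider the linear map $u_0\mapsto g_J$, on potentials that vanish at depth at least $R_0$. It couples points only within a fixed distance $L_1$, and its nonzero rows belong to wild points. By Lemma~\ref{cluster} with $L'=2L_1$, it is a direct sum of a zero map and blocks of bounded size. Each block is determined by the pattern of $\Lambda$, and of the points of depth less than $R_0$, near one cluster. So only finitely many different blocks occur, and their nonzero singular values are bounded below.

Hence there is a $\tilde u_0$, supported within distance $L_1$ of the wild points, that produces the same $g_J$ and satisfies $|\tilde u_0|\leq C|g_J|$. Let $\tilde u_J$ be obtained from it by \eqref{sweep}, and put
\[
u^\sharp=\sum_{j=1}^J\BB_jg_{j-1}+\tilde u_J .
\]
Then $\BQ\BD u^\sharp=(g_0-g_J)+g_J=g_0$ and $|u^\sharp|\leq C|g_0|$. Also $u^\sharp$ is supported within a bounded distance of $N\partial W$. By \eqref{u0}, the potential $u'=u_*+u^\sharp$ has all the properties stated in Lemma~\ref{extension}.

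\subsection{Returning to the periodic grid}

Take $W=\Omega$ in Lemma~\ref{extension}, with $u'$ supported inside the cell. This gives \eqref{ext} for $\BQ_N$, and so the lower bound.

For the upper bound, choose a smooth, positively curved convex set $U$ with $\overline\Omega\subset U$ and $\overline U\subset(0,1)^d$. Apply the lemma to $W=U\setminus\overline\Omega$, putting the lattice points on $N\partial\Omega$ in $\Lambda$. Let $k$ belong to the component of $W$ that borders $\partial U$. Then $u'+k=u$ on a collar inside $N\partial U$ whose width is proportional to $N$. Define a periodic potential equal to $u'+k$ on this collar and the region it encloses, and equal to $u$ in the rest of the cell. Its field equals $\BD u$ outside $N\Omega$ and $\BD u'$ inside. This gives \eqref{ext} for $\BI-\BQ_N$ and completes the proof of Theorem~\ref{T2}.

\section{Conclusion}

The spectral bounds on which subspace substitution relies are easily lost on a grid. Among the schemes considered, only finite differences can keep them. For regular finite differences and smooth, positively curved inclusions, the matter is decided by the root condition, which is a finite algebraic test on the stencil.

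Even when the test is passed, the grid contributes spectrum of its own. Take forward differences, with $p$ the last coordinate vector, and put $\lambda=\sum_{j<d}|\zeta_j-1|^2\in(0,4(d-1)]$. The only nontrivial eigenvector of $\gamma\BQ_+\gamma$ has potential $s^{|k|}$, where $s+1/s=2+\lambda$ and $0<s<1$. Its energies in the two phases have sum $\sqrt{\lambda^2+4\lambda}$ and difference $\lambda$. By Lemma~\ref{flat}, for every inclusion the discrete eigenvalues therefore accumulate on the whole interval
\[
\left|z-\tfrac12\right|\leq\tfrac12\sqrt{1-1/d}.
\]
In the plane this is $-3-2\sqrt2\leq\sigma\leq-3+2\sqrt2$. So the values $z^\pm$ used in \eqref{rate} should be estimated for the discrete problem, and not simply taken from the continuum.

Several questions remain. Our proof gives no explicit value of $\delta$. Theorem~\ref{T2} does not treat isolated zeros that are not regular, nor surfaces that are flat or saddle shaped where they are parallel to an edge of $\Delta$. The negative results concern the whole spectrum, and a particular source may excite the offending eigenvalues only weakly. Finally, composite voxels, and discrete Green operators that are not projections, lie outside the class studied here. It would be interesting to know whether they obey a root condition too.

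\end{document}
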